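# A Short Convergence Proof for Accelerated Dual Descent in Entropy-Regularized Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the accelerated dual-descent method of Ying, Ding and Lavaei for entropy-regularized constrained Markov decision processes (CMDPs). We give a short, self-contained proof of its $\widetilde{\mathcal O}(1/T)$ rate for the optimality gap and the constraint violation. Earlier analyses compare the policy computed in the inner loop with the exact maximizer of the Lagrangian. We use instead the fact that the computed policy is itself exactly optimal for a slightly perturbed reward. This gives one inequality from which both the dual rate and the primal bounds follow. The proof never differentiates the dual function, and the only theorem it imports is Pinsker's inequality. It also allows a larger step-size.

## 1 INTRODUCTION

Constrained Markov decision processes model agents that must collect reward while keeping several expected utilities above given thresholds (Altman, 1999). They are often solved by attaching multipliers to the constraints and applying policy gradient methods to the Lagrangian (Ding et al., 2020). Entropy regularization suits this approach, because the natural policy gradient (NPG) method then solves each unconstrained subproblem at a linear rate (Cen et al., 2022).

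Ying, Ding and Lavaei (2022) combined an NPG inner loop with accelerated projected descent on the multipliers. Their main result, Theorem 5.2, states that $\widetilde{\mathcal O}(T)$ NPG steps give a dual error $\mathcal O(1/T^2)$ and primal errors $\mathcal O(1/T)$. Most of its proof concerns the exact maximizer of the Lagrangian. One shows that this policy is unique, that it determines the dual gradient, that it is Lipschitz in the multiplier, and that the inner loop approaches it. Each estimate is then transferred to the policy that was actually computed.

We prove the same theorem, for the same algorithm, without introducing the exact maximizer. We expand the Lagrangian around the computed policy. In this expansion the error of the inner loop is a small change of the reward. A change of the multiplier is also a change of the reward, so one estimate handles both.

### 1.1 Contributions

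- We prove one inequality for the output of the NPG subroutine (Proposition 4.2). It replaces the separate results on quadratic growth, dual differentiability, dual smoothness and gradient error. It also reduces the passage from dual to primal bounds to a scalar quadratic inequality.
- We deduce all four bounds of the theorem of Ying et al. (Theorem 5.1). Both loops are analyzed from their definitions, and no convergence theorem is cited for either.
- The argument covers every dual step-size up to $4\tau(1-\gamma)^2/(n+1)$, where $\tau$ is the regularization weight, $\gamma$ the discount factor and $n$ the number of constraints. This range contains the original step-size and does not depend on the exploration constant or the number of actions.

### 1.2 Related Work

**Dual methods for CMDPs.** Besides Pinsker's inequality, the proof of Ying et al. (2022) imports the characterization of soft-optimal policies (Nachum et al., 2017), the soft sub-optimality lemma (Mei et al., 2020), the policy gradient and performance difference formulas, a differentiability theorem for dual functions, and a perturbation theorem of Bonnans and Shapiro (2000). For the two loops it uses the convergence theorems of Cen et al. (2022) and Schmidt et al. (2011).

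Li et al. (2024) and Gladin et al. (2023) study other outer loops and prove dual smoothness under uniform ergodicity. The closest recent work is Lu et al. (2026), who analyze dual descent without acceleration and without coverage assumptions. They obtain the smoothness constant $n/(\tau(1-\gamma)^3)$. Their analysis uses Danskin's theorem, Lipschitz continuity of the exact maximizer, a lemma on the gradient bias, a dual-to-primal lemma and the theorem of Cen et al. All of these works go through the exact maximizer.

**Entropy-regularized RL.** The ingredients of our proof are known, and the contribution is their combination. Rewards of the form $\tau\log\pi+v-\gamma Pv$ make $\pi$ soft-optimal. This fact is used in inverse reinforcement learning (Cao et al., 2021) and rests on potential shaping (Ng et al., 1999). The contraction in Lemma 4.1 adapts the classical comparison of policy iteration with value iteration (Puterman, 1994; for the regularized case, Geist et al., 2019, and Cen et al., 2022). Lemma 3.5(a) also follows from Lemma A.1 of Moulin and Neu (2023). They combine that lemma with Pinsker's inequality and a completion of the square, as we do.

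**Inexact first-order methods.** Inequality (11) below gives an inexact oracle in the sense of Devolder et al. (2014). They observed that approximate inner maximization provides such oracles in the smoothing scheme of Nesterov (2005). Our telescoping sum for the outer loop is the standard one for accelerated methods (Nesterov, 1983; Tseng, 2008; Beck and Teboulle, 2009).

### 1.3 Notations

Logarithms are natural, and $[x]_+=\max\{x,0\}$. Inequalities between vectors or functions hold entrywise. We write $\mathcal P_\Lambda$ for the Euclidean projection onto $\Lambda$. For distributions $p,q$ on a countable set, $\mathrm{KL}(p\|q)=\sum_x p(x)\log\frac{p(x)}{q(x)}$. Pinsker's inequality (Cover and Thomas, 2006, Lemma 11.6.1) states that

$$\tfrac12\|p-q\|_1\le\sqrt{\mathrm{KL}(p\|q)/2}.\tag{1}$$

## 2 PROBLEM FORMULATION

**Markov Decision Processes.** Fix finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a transition kernel $P$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Let $\Pi$ be the set of soft-max policies, that is, stationary policies with $\pi(a|s)>0$ for all $s,a$. We regard a policy as a function on $\mathcal S\times\mathcal A$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, define

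$$U_f^\pi=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\Big],\qquad d_\rho^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s),$$

where $s_0\sim\rho$ and actions are drawn from $\pi$. For $v:\mathcal S\to\mathbb R$, let $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$.

**Constrained MDP With Entropy Regularization.** The reward $r$ and the utilities $g_1,\dots,g_n$ take values in $[0,1]$. Given $\tau>0$ and thresholds $b\in\mathbb R^n$, the problem is

$$\max_{\pi\in\Pi}\ V_\tau^\pi:=U^\pi_{r-\tau\log\pi}\qquad\text{subject to}\qquad U_g^\pi:=(U^\pi_{g_1},\dots,U^\pi_{g_n})\ge b.\tag{2}$$

For every $\lambda\in\mathbb R^n$, the Lagrangian and the dual function are

$$L(\pi,\lambda)=V_\tau^\pi+\lambda^\top(U_g^\pi-b),\qquad D(\lambda)=\sup_{\pi\in\Pi}L(\pi,\lambda).\tag{3}$$

Let $V_\tau^\star$ be the optimal value of (2), and let $D_\tau^\star=\inf_{\lambda\ge0}D(\lambda)$.

**Soft Value Functions.** Put $r_\lambda=r+\lambda^\top g$, so that $L(\pi,\lambda)=U^\pi_{r_\lambda-\tau\log\pi}-\lambda^\top b$. Let $V_\lambda^\pi(s)$ be the expected discounted sum of $r_\lambda-\tau\log\pi$ under $\pi$ when $s_0=s$. Conditioning on the first step gives

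$$V_\lambda^\pi(s)=\sum_a\pi(a|s)\big(Q_\lambda^\pi(s,a)-\tau\log\pi(a|s)\big),\qquad Q_\lambda^\pi:=r_\lambda+\gamma PV_\lambda^\pi.\tag{4}$$

## 3 PROPERTIES OF THE REGULARIZED CMDP

We work under the three assumptions of Ying et al. (2022). The two lemmas of this section are proved in Appendix A.

**Assumption 3.1 (Slater Condition).** Some $\bar\pi\in\Pi$ and some vector $\xi>0$ satisfy $U_g^{\bar\pi}\ge b+\xi$.

**Assumption 3.2 (Strong Duality).** Problem (2) has a solution $\pi_\tau^\star$, and some $\lambda^\star\ge0$ satisfies $D(\lambda^\star)=D_\tau^\star=V_\tau^\star$.

**Assumption 3.3 (Exploration).** For some $d>0$, we have $d_\rho^\pi(s)\ge d$ for all $s\in\mathcal S$ and $\pi\in\Pi$.

The multipliers will be projected onto a box $\Lambda$ whose diameter in the norm $\|\cdot\|_1$ is $C_2$:

$$\Lambda=\prod_{i=1}^n\Big[0,\frac{V_\tau^\star-V_\tau^{\bar\pi}}{\xi_i}\Big],\qquad C_2=\sum_{i=1}^n\frac{V_\tau^\star-V_\tau^{\bar\pi}}{\xi_i}.\tag{5}$$

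**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, $\lambda^\star\in\Lambda$.*

We compare two policies $\sigma,\pi\in\Pi$ through a single number $u(\sigma,\pi)$, defined by

$$K(\sigma,\pi):=U^\sigma_{\log(\sigma/\pi)}=\frac1{1-\gamma}\sum_sd_\rho^\sigma(s)\,\mathrm{KL}\big(\sigma(\cdot|s)\,\|\,\pi(\cdot|s)\big),\qquad u(\sigma,\pi):=\frac{\sqrt{K(\sigma,\pi)/2}}{1-\gamma}.\tag{6}$$

We also set

$$m=2\tau(1-\gamma)^2,\qquad\kappa=\sqrt{2(1-\gamma)^3/d},\tag{7}$$

so that $\tau K=mu^2$ and $(1-\gamma)K/d=\kappa^2u^2$.

**Lemma 3.5.** *Let $\sigma,\pi\in\Pi$ and $u=u(\sigma,\pi)$.*

*(a) If $0\le f\le c$, then $|U_f^\sigma-U_f^\pi|\le cu$.*

*(b) Under Assumption 3.3, $\|\sigma-\pi\|_2\le\kappa u$.*

Part (a) is Pinsker's inequality for trajectories stopped at a geometric time. Part (b) is Pinsker's inequality at each state.

## 4 THE DUAL-DESCENT ALGORITHM

### 4.1 The NPG Subroutine

At a multiplier $\mu$, the regularized NPG update with step-size $\eta$ is

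$$\pi_{k+1}\propto\pi_k^{\,1-\eta\tau/(1-\gamma)}\exp\big(\eta Q_\mu^{\pi_k}/(1-\gamma)\big).$$

The theorem prescribes $\eta=(1-\gamma)/\tau$, for which the update is

$$\pi_{k+1}(a|s)\propto\exp\big(Q_\mu^{\pi_k}(s,a)/\tau\big).\tag{8}$$

Write $\mathrm{NPG}(\mu,\pi_0,N)$ for the policy $\pi_N$. The next two results describe it and are proved in Appendix B.

**Lemma 4.1.** *Let $\mu\in\mathbb R^n$, $\pi_0\in\Pi$, $N\ge1$ and $\pi=\mathrm{NPG}(\mu,\pi_0,N)$. Let*

$$\delta\ge\gamma^N\,\frac{1+\|\mu\|_1+\tau\log|\mathcal A|}{1-\gamma}.$$

*Then there are functions $v$ on $\mathcal S$ and $e$ on $\mathcal S\times\mathcal A$ such that*

$$r_\mu=\tau\log\pi+(v-\gamma Pv)+e,\qquad 0\le e\le\delta.\tag{9}$$

The term $v-\gamma Pv$ has the same expected discounted sum under every policy. Thus (9) says that $\pi$ is exactly optimal for the regularized problem with reward $r_\mu-e$. Treating $e$ as one more utility function gives the central inequality.

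**Proposition 4.2.** *Let $\mu,\pi,\delta$ be as in Lemma 4.1. For all $\sigma\in\Pi$ and $\lambda\in\mathbb R^n$, with $u=u(\sigma,\pi)$,*

$$L(\sigma,\lambda)-L(\pi,\lambda)\le\big(\delta+\|\lambda-\mu\|_1\big)\,u-mu^2.\tag{10}$$

*Consequently, for every $\ell\ge\ell_0:=\dfrac{n+1}{4\tau(1-\gamma)^2}$,*

$$D(\lambda)\le L(\pi,\lambda)+\frac\ell2\big(\|\lambda-\mu\|_2^2+\delta^2\big).\tag{11}$$

There is no sign condition on $\mu$. This matters because the extrapolated multipliers below can leave $\Lambda$.

### 4.2 Accelerated Gradient Projection

The following is Algorithm 1 of Ying et al. (2022) with the parameters of their theorem: $\eta=(1-\gamma)/\tau$, $\alpha_t=1/\ell$, $\beta_t=(t-1)/(t+2)$ and $N_1=T$.

> **Algorithm 1.**
>
> *Input:* $\lambda^{(-1)},\lambda^{(0)}\in\mathbb R^n$, $\pi^{(-1)}\in\Pi$, $\ell>0$, and positive integers $T,N_2,N_3$.
>
> For $t=0,\dots,T-1$:
>
> 1. $\mu^{(t)}=\lambda^{(t)}+\frac{t-1}{t+2}\big(\lambda^{(t)}-\lambda^{(t-1)}\big)$
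> 2. $\pi^{(t)}=\mathrm{NPG}\big(\mu^{(t)},\pi^{(t-1)},N_2\big)$
> 3. $\lambda^{(t+1)}=\mathcal P_\Lambda\big(\mu^{(t)}-\frac1\ell(U_g^{\pi^{(t)}}-b)\big)$
>
> *Output:* $\lambda=\lambda^{(T)}$ and $\pi=\mathrm{NPG}\big(\lambda^{(T)},\pi^{(T-1)},N_3\big)$.

The run depends on the two initial multipliers only through $\mu^{(0)}$. With the standard start $\lambda^{(-1)}=\lambda^{(0)}$, we have $\mu^{(0)}=\lambda^{(0)}$.

## 5 CONVERGENCE ANALYSIS

Define

$$\ell_c=\frac{\sqrt{|\mathcal A|}}{(1-\gamma)^2},\qquad C_1=\frac\kappa{\sqrt m}=\sqrt{\frac{1-\gamma}{\tau d}},\qquad B=\frac{1+\max\{2C_2,\|\mu^{(0)}\|_1\}+\tau\log|\mathcal A|}{1-\gamma}.$$

**Theorem 5.1.** *Let Assumptions 3.1–3.3 hold, and let $T\ge1$, $\varepsilon_1>0$ and $\ell\ge\ell_0$. Run Algorithm 1 from any initialization, with*

$$N_2\ge\frac{\log(BT^{3/2})}{1-\gamma},\qquad N_3\ge1+\frac1{1-\gamma}\log\Big[B\Big(1+\frac{\kappa+\tau\sqrt n}{m\varepsilon_1}\Big)\Big].\tag{12}$$

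*Put $\varepsilon_0=\dfrac{2\ell}{(T+1)^2}\big(\|\mu^{(0)}-\lambda^\star\|_2+1\big)^2$. Then the output $(\pi,\lambda)$ satisfies*

$$D(\lambda)-D_\tau^\star\le\varepsilon_0,\tag{13a}$$

$$\|\pi-\pi_\tau^\star\|_2\le C_1\sqrt{\varepsilon_0}+\varepsilon_1,\tag{13b}$$

$$|V_\tau^\pi-V_\tau^\star|\le2\varepsilon_0+\ell_cC_1C_2\sqrt{\varepsilon_0}+\Big(\ell_cC_2+\frac{3\gamma}{2\tau\sqrt n}\Big)\varepsilon_1,\tag{13c}$$

$$\max_i\,[b_i-U_{g_i}^\pi]_+\le\ell_c\big(C_1\sqrt{\varepsilon_0}+\varepsilon_1\big).\tag{13d}$$

*In particular, $N_2=\mathcal O(\log T)$ and $N_3=\mathcal O(\log(1/\varepsilon_1))$ suffice. For $\varepsilon_1=1/T$, a total of $TN_2+N_3=\widetilde{\mathcal O}(T)$ NPG steps gives a dual error $\mathcal O(1/T^2)$ and primal errors $\mathcal O(1/T)$.*

Theorem 5.2 of Ying et al. (2022) is the case

$$\ell=\frac{2\log2\,\big(n|\mathcal A|+(1-\gamma)^2\sqrt{n|\mathcal A|}\big)}{\tau(1-\gamma)^3d}.\tag{14}$$

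This value is admissible because $d\le1$ gives $\ell\ge n/(\tau(1-\gamma)^2)\ge\ell_0$. Our $\ell_c$ and $C_2$ equal theirs, and our $C_1$ is smaller by the factor $\sqrt{2\log2}$. Their $\varepsilon_0$ is written with $\lambda^{(0)}$, which presupposes the standard start (see Appendix C).

Their theorem specifies $N_2$ and $N_3$ by order of growth. The values in their appendix have leading terms $2\log T/(1-\gamma)$ and $\log(1/\varepsilon_1)/(1-\gamma)$. In (12), the first coefficient drops from $2$ to $3/2$, the second is the same, and the additive constants differ.

The proof, in Appendix B.3, applies Proposition 4.2 twice.

1. At $\mu=\mu^{(t)}$, inequality (11) is the upper bound needed by the telescoping sum for accelerated descent. This gives (13a).
2. At $\mu=\lambda=\lambda^{(T)}$ and $\sigma=\pi_\tau^\star$, inequality (10) gives $mu^2-\delta u\le\varepsilon_0$. The resulting bound on $u$ yields (13b)–(13d).

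**Remark 5.2 (Role of Exploration).** Assumption 3.3 enters only through Lemma 3.5(b). Without it, (13a) still holds, and (20)–(22) still bound the constraint violation and the optimality gap by $\mathcal O(1/T+\gamma^{N_3})$. Lu et al. (2026) removed this assumption earlier for dual descent without acceleration.

## 6 CONCLUSION

We proved the convergence theorem of Ying, Ding and Lavaei from one inequality centered at the policy that the algorithm computes. The error of the inner loop enters this inequality as a perturbation of the reward, so neither the exact Lagrangian maximizer nor the dual gradient has to be studied. Like the original theorem, the result assumes exact policy evaluation in the tabular setting.

---

## A Proofs for Section 3

**Proof of Lemma 3.4.** We have $V_\tau^\star=D(\lambda^\star)\ge L(\bar\pi,\lambda^\star)\ge V_\tau^{\bar\pi}+\sum_i\lambda_i^\star\xi_i$, and every term of the sum is nonnegative. ∎

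**Proof of Lemma 3.5.** (a) Let $H$ be independent of the trajectory, with $\mathbb P(H=t)=(1-\gamma)\gamma^t$ and hence $\mathbb P(H\ge t)=\gamma^t$. Let $p^\sigma$ and $p^\pi$ be the laws of the finite path $(s_0,a_0,\dots,s_H,a_H)$ under the two policies. In the ratio $p^\sigma/p^\pi$, all factors cancel except the action probabilities. Therefore

$$\mathrm{KL}(p^\sigma\|p^\pi)=\mathbb E^\sigma\sum_{t\le H}\log\frac{\sigma(a_t|s_t)}{\pi(a_t|s_t)}=K(\sigma,\pi).$$

The variable $f(s_H,a_H)$ lies in $[0,c]$. Its means under the two laws are $(1-\gamma)U_f^\sigma$ and $(1-\gamma)U_f^\pi$. By (1),

$$(1-\gamma)\,|U_f^\sigma-U_f^\pi|\le\frac c2\|p^\sigma-p^\pi\|_1\le c\sqrt{K(\sigma,\pi)/2}.$$

(b) Any two distributions satisfy $\|p-q\|_\infty\le\frac12\|p-q\|_1$. Hence (1) gives $\|p-q\|_2^2\le\frac12\|p-q\|_1^2\le\mathrm{KL}(p\|q)$. Apply this at each state and sum. Since $d_\rho^\sigma\ge d$, we obtain $\|\sigma-\pi\|_2^2\le(1-\gamma)K(\sigma,\pi)/d=\kappa^2u^2$. ∎

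## B Proofs for Sections 4 and 5

### B.1 Proof of Lemma 4.1

Write $V_k=V_\mu^{\pi_k}$, $Q_k=Q_\mu^{\pi_k}$ and $v_k(s)=\tau\log\sum_a\exp(Q_k(s,a)/\tau)$. The update (8) says that

$$r_\mu+\gamma PV_k=Q_k=\tau\log\pi_{k+1}+v_k.\tag{15}$$

Hence $Q_j=\tau\log\pi_{k+1}+v_k+\gamma P(V_j-V_k)$ for all $j,k$. Substituting this into (4) gives, at every state,

$$V_j-v_k=\gamma P_j(V_j-V_k)-\tau\,\mathrm{KL}(\pi_j\|\pi_{k+1}),\tag{16}$$

where $P_j$ is the state transition matrix of $\pi_j$. We use three values of $j$.

- For $j=k$, we get $V_k\le v_k$.
- For $j=k+1$, we then get $\min_s(V_{k+1}-v_k)\ge\gamma\min_s(V_{k+1}-v_k)$. Thus $v_k\le V_{k+1}$.
- For $j=N$, we then get $V_N-V_{k+1}\le V_N-v_k\le\gamma\max_s(V_N-V_k)$.

Iterating the last inequality and using the first two,

$$0\le v_{N-1}-V_{N-1}\le V_N-V_{N-1}\le\gamma^{N-1}\max_s(V_N-V_0).$$

The values of $r_\mu$ lie in an interval of length $1+\|\mu\|_1$, and the entropy of an action distribution lies in $[0,\log|\mathcal A|]$. So $V_N-V_0\le(1+\|\mu\|_1+\tau\log|\mathcal A|)/(1-\gamma)$. Now (15) with $k=N-1$ gives (9), with $v=v_{N-1}$ and $e=\gamma P(v_{N-1}-V_{N-1})$. ∎

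### B.2 Proof of Proposition 4.2

For every $\sigma$, the sum defining $U^\sigma_{v-\gamma Pv}$ telescopes to $\rho^\top v$. By (9),

$$L(\sigma,\mu)=\rho^\top v-\mu^\top b+U_e^\sigma-\tau K(\sigma,\pi).$$

Subtract the same identity for $\sigma=\pi$, and change the multiplier from $\mu$ to $\lambda$ using (3):

$$L(\sigma,\lambda)-L(\pi,\lambda)=(U_e^\sigma-U_e^\pi)+\sum_i(\lambda_i-\mu_i)(U_{g_i}^\sigma-U_{g_i}^\pi)-mu^2.$$

Lemma 3.5(a), applied to $e$ and to each $g_i$, gives (10).

Maximizing over $u$ and then applying Cauchy–Schwarz in $\mathbb R^{n+1}$ bounds the right side of (10) by

$$\frac{(\delta+\|\lambda-\mu\|_1)^2}{4m}\le\frac{n+1}{4m}\big(\delta^2+\|\lambda-\mu\|_2^2\big).$$

Since $(n+1)/(4m)=\ell_0/2$, taking the supremum over $\sigma$ gives (11). ∎

### B.3 Proof of Theorem 5.1

**Dual bound.** We have $\mu^{(1)}=\lambda^{(1)}\in\Lambda$. For $t\ge2$, both $\lambda^{(t)}$ and $\lambda^{(t-1)}$ lie in $\Lambda$, so $\|\mu^{(t)}\|_1\le2C_2$. By (12) and $\gamma\le\exp(-(1-\gamma))$, we have $\gamma^{N_2}B\le T^{-3/2}$. Hence (11) holds in every round with $\delta=T^{-3/2}$.

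Fix $t\in\{0,\dots,T-1\}$, and let $w$ be the point that is projected in step 3. As a function of $y$, the expression $L(\pi^{(t)},y)+\frac\ell2\|y-\mu^{(t)}\|_2^2$ equals $\frac\ell2\|y-w\|_2^2$ plus a constant. Since $\Lambda$ is convex, the projection satisfies

$$\|\lambda^{(t+1)}-w\|_2^2\le\|y-w\|_2^2-\|y-\lambda^{(t+1)}\|_2^2\qquad\text{for all }y\in\Lambda.$$

Combining these facts with (11) at $\lambda^{(t+1)}$ gives, for all $y\in\Lambda$,

$$D(\lambda^{(t+1)})\le L(\pi^{(t)},y)+\frac\ell2\Big(\|\mu^{(t)}-y\|_2^2-\|\lambda^{(t+1)}-y\|_2^2+T^{-3}\Big).\tag{17}$$

Choose $y=(t\lambda^{(t)}+2\lambda^\star)/(t+2)$. It lies in $\Lambda$ by Lemma 3.4, including for $t=0$. Put

$$h_t=D(\lambda^{(t)})-D_\tau^\star,\qquad z_t=(t+1)\lambda^{(t)}-(t-1)\lambda^{(t-1)}-2\lambda^\star.$$

Then $(t+2)(\mu^{(t)}-y)=z_t$ and $(t+2)(\lambda^{(t+1)}-y)=z_{t+1}$. Moreover $L(\pi^{(t)},\cdot)$ is affine and bounded above by $D$, so $L(\pi^{(t)},y)-D_\tau^\star\le\frac t{t+2}h_t$. Subtract $D_\tau^\star$ from (17), multiply by $(t+2)^2$, and use $t+2\le2T$:

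$$(t+2)^2h_{t+1}\le t(t+2)h_t+\frac\ell2\big(\|z_t\|_2^2-\|z_{t+1}\|_2^2\big)+\frac{2\ell}T.\tag{18}$$

The term $t(t+2)h_t$ vanishes for $t=0$. For $t\ge1$ it is at most $(t+1)^2h_t$, because $h_t\ge0$. Summing (18) over $t$ and using $z_0=2(\mu^{(0)}-\lambda^\star)$ gives

$$(T+1)^2h_T\le2\ell\big(\|\mu^{(0)}-\lambda^\star\|_2^2+1\big),$$

which implies (13a).

**Primal bounds.** Let $(\pi,\lambda)$ be the output, and now put

$$\delta=\gamma^{N_3}B,\qquad u=u(\pi_\tau^\star,\pi),\qquad G=L(\pi,\lambda)-L(\pi_\tau^\star,\lambda).$$

Since $\pi_\tau^\star$ is feasible and $\lambda\ge0$, we have $L(\pi_\tau^\star,\lambda)\ge V_\tau^\star=D_\tau^\star$. Thus $G\le D(\lambda)-D_\tau^\star\le\varepsilon_0$. Together with (10) for $\mu=\lambda$ and $\sigma=\pi_\tau^\star$, this gives

$$mu^2-\delta u\le G\le\varepsilon_0.\tag{19}$$

Solving the quadratic inequality, and noting that its left side is at least $-\delta^2/(4m)$, we get

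$$u\le\sqrt{\frac{\varepsilon_0}m}+\frac\delta m,\qquad|G|\le\varepsilon_0+\frac{\delta^2}{4m}.\tag{20}$$

By Lemma 3.5(a) and $\|\lambda\|_1\le C_2$,

$$b_i-U_{g_i}^\pi\le U_{g_i}^{\pi_\tau^\star}-U_{g_i}^\pi\le u,\tag{21}$$

$$|V_\tau^\pi-V_\tau^\star|=\big|G-\lambda^\top(U_g^\pi-U_g^{\pi_\tau^\star})\big|\le|G|+C_2u.\tag{22}$$

It remains to insert the constants. The choice of $N_3$ gives $\delta\le\gamma$ and $\delta/m\le\varepsilon_1/(\kappa+\tau\sqrt n)$. So (20) yields

$$\kappa u\le C_1\sqrt{\varepsilon_0}+\varepsilon_1,\qquad|G|\le\varepsilon_0+\frac{\gamma\varepsilon_1}{4\tau\sqrt n}.$$

Lemma 3.5(b) now gives (13b). Finally, $\ell_c\kappa=\sqrt{2|\mathcal A|/((1-\gamma)d)}\ge1$, so $u\le\ell_c(C_1\sqrt{\varepsilon_0}+\varepsilon_1)$. Hence (22) gives (13c) and (21) gives (13d). ∎

## C Discussion of the Initialization

This section is not used in the proof. It shows that $\mu^{(0)}$ cannot in general be replaced by $\lambda^{(0)}$ in $\varepsilon_0$ when $\lambda^{(-1)}\ne\lambda^{(0)}$.

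Take one state, two actions, $\gamma=0$, $r\equiv0$, $n=1$, $g\equiv1$, $b=0$, $\xi=d=1$ and $\tau=10$. Let $\bar\pi$ have entropy $\log2-\frac12$. Then $\Lambda=[0,5]$, $\lambda^\star=0$ and $D(\lambda)-D_\tau^\star=\lambda$, and (14) gives $\ell\approx0.4733$.

Start from $\lambda^{(0)}=0$ and $\lambda^{(-1)}=5$, and let $T=1$. The dual gap is $\lambda^{(1)}=2.5-1/\ell>0.38$, while the bound written with $\lambda^{(0)}$ would be $\ell/2<0.24$. The original statement is therefore to be read with the standard start $\lambda^{(-1)}=\lambda^{(0)}$, for which the two definitions of $\varepsilon_0$ coincide.
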